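\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\hull}{hull}

\begin{document}
\title{Prime Factorization for Bayesian Networks: Unique and Optimal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network splits along a directed convex d-separator into collapsible sub-models, and Heng, Hu and Sun used this fact to factorize the joint distribution over a tree. Their tree is not unique and carries no guarantee on the size of its clusters. We characterize all product formulas in induced sub-models and prove that exactly one has only prime factors, that is, collapsible sub-models that cannot be split. This prime factorization is reached by every order of splitting and refines every other factorization into collapsible sub-models. On $n$ variables it has at most $n(n+1)/2$ factors and is computable in polynomial time. It also reassembles local maximum likelihood estimates into the global one exactly. Trees can be far worse. There are networks whose prime factors have at most three variables while every such tree has a cluster of $n-O(n^{2/3})$ variables, and minimizing the largest cluster is NP-hard even within a factor $n^{1-\varepsilon}$.
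\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes a joint distribution through the conditional independences of a directed acyclic graph (DAG) \cite{lauritzen}. When there are many variables, it is useful to replace the network by small sub-networks that can be fitted, stored and queried separately. Each sub-network should be a correct model for its own variables, and together they should determine the whole.

Heng, Hu and Sun \cite{hhs} recently gave a general way to obtain such sub-networks. Let $(A,B,S)$ partition the vertices of a DAG $\G$, where $S$ is directed convex (d-convex) and d-separates $A$ from $B$. Their main theorem \cite[Thm.~1]{hhs} states that every distribution $P$ in the model satisfies
\begin{equation}\label{eq:hhs}
P\cdot P_{\G_S}=P_{\G_{A\cup S}}\cdot P_{\G_{B\cup S}},
\end{equation}
where $P_{\G_K}$ factorizes according to the subgraph induced by $K$. They iterate \eqref{eq:hhs} along the edges of a tree. They note that the tree is not unique, and they leave open the problem of finding a decomposition of least cost \cite[Sec.~VI]{hhs}.

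This paper determines all identities of this kind and finds the best one. The best one need not come from a tree.

{\bf Related work}. An undirected graph has a unique set of atoms with respect to clique separators \cite{leimer}, and Heng, Sun and Guo \cite{hsg-undirected} obtain these atoms as convex hulls of closed neighbourhoods. Our description of atoms as hulls of families is a directed counterpart of their idea. For BNs, Olesen and Madsen \cite{olesen} use clique separators of the moral graph, and Li and Guo \cite{liguo} use complete d-separators. A complete separator is never cut by a later split, so these methods lead to trees. The separators of \cite{hhs} need not be complete and can cross one another, so the classical uniqueness theory does not apply to them.

Product formulas with integer exponents are central to Studen\'y's theory of imsets \cite{studeny}. Our counting criterion in Theorem~\ref{thm:criterion} is modelled on the characteristic imset \cite{hls} and on the counting numbers of region graphs \cite{yfw}. Those frameworks do not ask that the factors be collapsible. Tree decompositions with a different constraint on the clusters, namely connectedness, are studied in \cite{dm,connected}.

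{\bf Collapsibility}. A BN is collapsible onto $K$ if its marginal model on $K$ is the BN of the induced subgraph \cite{xiegeng}. Heng, Sun and Guo \cite{hsg} showed that d-convexity implies collapsibility, and is equivalent to it under faithfulness. They also introduced d-convex hulls. Collapsibility is what makes our problem nontrivial. The familiar formula $P=\prod_v P_{\fa(v)}/P_{\pa(v)}$ has small factors, but they usually violate the independences of their induced subgraphs.

{\bf Main contributions}. We strengthen \eqref{eq:hhs} and its tree version in three ways.

First, we replace the sufficient condition of \cite{hhs} by a necessary and sufficient one for arbitrary products (Theorem~\ref{thm:criterion}). Our main result, Theorem~\ref{thm:main}, then shows that every BN has a unique factorization into prime sub-models, and that it is the finest possible. It has at most quadratically many factors and can be computed in polynomial time (Theorem~\ref{thm:alg}). The key tool is a nesting property of d-convex hulls (Lemma~\ref{lem:key}).

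Second, the maximal primes need not have the running intersection property, yet they support exact local computation. Local maximum likelihood estimates multiply to the global one, and pairwise consistent local distributions have a unique global extension (Corollary~\ref{cor:mle} and Theorem~\ref{thm:glue}).

Third, we show that the improvement over trees can be nearly as large as possible, and that a good tree is NP-hard to find (Theorem~\ref{thm:trees}). With cost measured by the dimension of the largest sub-model, the problem raised in \cite{hhs} thus has two answers. It is solvable in polynomial time over all factorizations, and it is inapproximable over trees unless $\mathrm P=\mathrm{NP}$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:prime} proves the factorization theorems and gives the algorithm. Section~\ref{sec:learn} treats learning and inference, Section~\ref{sec:trees} makes the comparison with trees, and Section~\ref{sec:end} concludes.

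\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Terminology}

Let $\G=(V,E)$ be a DAG with $n$ vertices and $m$ edges. We write $\pa(v)$ for the parents of $v$ and $\fa(v)=\pa(v)\cup\{v\}$ for its family. A sink is a vertex without children. For $K\subseteq V$, the induced subgraph is $\G_K$, and $\An(K)$ consists of $K$ and all ancestors of its vertices. The set $K$ is ancestral if $\An(K)=K$. The moral graph $\G^m$ is the undirected graph in which two vertices are adjacent when they lie in a common family.

A \emph{subfamily} is a set $F$ with $v\in F\subseteq\fa(v)$ for some $v$. By acyclicity $v$ is unique, and we call it the head of $F$. The subfamilies of $\G_K$ are exactly the subfamilies of $\G$ contained in $K$. Each of them is complete in $(\G_K)^m$.

\subsection{Independence Models}

Let $I(\G)$ be the set of d-separation statements of $\G$, and let $I(\G)_K$ consist of those that involve only vertices of $K$. If $(A,B,S)$ partitions $V$, then $S$ d-separates $A$ from $B$ if and only if no edge of $\G^m$ joins $A$ to $B$ \cite{lauritzen}. Two DAGs on $V$ are Markov equivalent if they have the same d-separations. This holds if and only if they have the same skeleton and the same v-structures \cite{verma}.

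\subsection{Sub-Models and Marginal Distributions}

Each variable takes values in a Euclidean space or in a finite set with at least two elements. Distributions are given by densities with respect to the product of the Lebesgue or counting measures, and identities between densities hold almost everywhere. The BN $\M(\G)$ is the set of densities of the form $\prod_v P(x_v\mid x_{\pa(v)})$.

Let $R$ be any density on the variables $V$. Its marginal on $K$ is $R_K$, with $R_\emptyset=1$. For each $v$ and $J\subseteq\pa(v)$, fix one version of the conditional density $R(x_v\mid x_J)$, and put
\begin{equation}\label{eq:proj}
R_{\G_K}=\prod_{v\in K}R(x_v\mid x_{\pa(v)\cap K}).
\end{equation}
Then $R_{\G_K}\in\M(\G_K)$, and $R_{\G_K}=R_K$ whenever $R_K\in\M(\G_K)$.

An identity with negative exponents stands for the identity obtained by moving those factors to the other side, as in \eqref{eq:hhs}. No positivity is assumed.

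\section{Prime Factorization of Bayesian Networks}\label{sec:prime}

\subsection{Directed Convex Hulls and Prime Sets}

We use the moral graph form of d-convexity. It is equivalent to the definition by inducing paths \cite[Lem.~2]{hhs}.

\begin{definition}[\cite{hsg}]\label{def:convex}
A set $K\subseteq V$ is \textbf{d-convex} if no two vertices $u,v\in K$ that are non-adjacent in $\G$ are joined in $(\G_{\An(\{u,v\})})^m$ by a path whose internal vertices all lie outside $K$.
\end{definition}

\begin{lemma}[\cite{hsg}]\label{lem:known}
(a) $K$ is d-convex if and only if $I(\G)_K=I(\G_K)$. In that case $\{P_K:P\in\M(\G)\}=\M(\G_K)$.

(b) Intersections of d-convex sets are d-convex. Hence every $X\subseteq V$ lies in a smallest d-convex set $\hull(X)$. It can be computed in $O(n(n+m))$ time.
\end{lemma}

The next lemma collects three elementary facts. Part (c) is the argument of \cite[Prop.~3]{hhs}.

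\begin{lemma}\label{lem:basic}
(a) If $K$ is d-convex and $L\subseteq K$, then $L$ is d-convex in $\G_K$ if and only if it is d-convex in $\G$.

(b) Ancestral sets are d-convex. If $K$ is d-convex and $v$ is a sink of $\G_K$, then $K\setminus\{v\}$ is d-convex.

(c) If $S$ is d-convex and $D$ is a union of components of $\G^m-S$, then $S\cup D$ is d-convex.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:known}(a) we have $I(\G_K)_L=I(\G)_L$. Both conditions say that this set equals $I(\G_L)$.

(b) By acyclicity, non-adjacent vertices $u,v$ have no common child in $\An(\{u,v\})$. So a path as in Definition~\ref{def:convex} always has an internal vertex. If $K$ is ancestral, that vertex lies in $K$. The second claim follows from (a), because $K\setminus\{v\}$ is ancestral in $\G_K$.

(c) Suppose a path between $u,v\in S\cup D$ violates Definition~\ref{def:convex} for $S\cup D$. It is a path of $\G^m$, and both ends have a neighbour outside $S\cup D$. No vertex of $D$ has such a neighbour. Hence $u,v\in S$, contrary to the d-convexity of $S$.
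\end{proof}

For each vertex $v$ define the \emph{family hull}
\[
H_v=\hull(\fa(v)).
\]
By Lemma~\ref{lem:basic}(b), $H_v\subseteq\An(\{v\})$. The following lemma describes how family hulls meet other d-convex sets.

\begin{lemma}[Nesting lemma]\label{lem:key}
Let $K$ be d-convex and let $v\in K$.

(a) $H_v\cap K=\hull(\fa(v)\cap K)$.

(b) For every $u\in H_v\cap K$, one of the sets $H_u\cap H_v$ and $H_u\cap K$ contains the other.
\end{lemma}

\begin{proof}
Put $W=\An(\{v\})$, $M=(\G_W)^m$ and $L=\hull(\fa(v)\cap K)$. Since $H_v\cap K$ is d-convex, $L\subseteq H_v\cap K$. Let $D$ be the union of those components of $M-K$ that contain a parent of $v$. Let $\partial D$ be the set of vertices of $W\setminus D$ that have an $M$-neighbour in $D$. We claim that
\begin{equation}\label{eq:boundary}
\partial D\subseteq\fa(v)\cap K\subseteq L.
\end{equation}
Let $y\in\partial D$. Then $y\in K$, because $D$ is a union of components of $M-K$. Suppose $y\ne v$. Then $M$ has a path from $y$ to $v$ with all internal vertices in $D$. As $\An(\{y,v\})=W$ and $K$ is d-convex, $y$ and $v$ are adjacent in $\G$. Since $y$ is an ancestor of $v$, it is a parent of $v$. This proves \eqref{eq:boundary}.

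By \eqref{eq:boundary} and $D\cap L=\emptyset$, the set $D$ is a union of components of $M-L$. Apply Lemma~\ref{lem:basic}(c) in $\G_W$, using Lemma~\ref{lem:basic}(a) to pass between $\G_W$ and $\G$. It shows that $L\cup D$ is d-convex in $\G$. This set contains $\fa(v)$, since every parent of $v$ outside $K$ lies in $D$. Therefore
\begin{equation}\label{eq:inside}
H_v\subseteq L\cup D.
\end{equation}
Intersecting with $K$ gives $H_v\cap K\subseteq L$, which proves (a).

By \eqref{eq:inside}, $H_v\setminus K\subseteq D$. By \eqref{eq:boundary}, $K\setminus H_v$ is disjoint from $D\cup\partial D$. So no edge of $M$ joins $H_v\setminus K$ to $K\setminus H_v$. For $u\in H_v\cap K\subseteq W$, the family $\fa(u)$ is complete in $M$, and hence misses one of these two sets. Thus one of $\fa(u)\cap H_v$ and $\fa(u)\cap K$ contains the other. By (a), applied to $u$, their hulls are $H_u\cap H_v$ and $H_u\cap K$. This proves (b).
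\end{proof}

\begin{definition}
A \textbf{decomposition} of a d-convex set $K$ is a partition $(A,B,S)$ of $K$ in which $A$ and $B$ are non-empty, and $S$ is a possibly empty d-convex set that d-separates them in $\G_K$. A non-empty d-convex set without a decomposition is \textbf{prime}. An inclusion-maximal prime is an \textbf{atom}.
\end{definition}

These are the proper decompositions of $\M(\G_K)$ in the sense of \cite{hhs}. By Lemma~\ref{lem:basic}, $A\cup S$ and $B\cup S$ are d-convex. Every subfamily contained in $K$ lies in one of them, because it is complete in $(\G_K)^m$.

\begin{proposition}\label{prop:prime}
For a non-empty d-convex set $K$, the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is prime;
\item[(ii)] $v\in K\subseteq H_v$ for some vertex $v$;
\item[(iii)] $K=\hull(F)$ for some subfamily $F$.
\end{itemize}
In particular, the atoms are the maximal family hulls.
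\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Let $v$ be a sink of $\G_K$ and put $S=(H_v\cap K)\setminus\{v\}$. This set is d-convex by Lemma~\ref{lem:basic}(b). It contains $\pa(v)\cap K$, which is the neighbourhood of $v$ in $(\G_K)^m$. If $K\not\subseteq H_v$, then $(\{v\},K\setminus H_v,S)$ is a decomposition.

(ii)$\Rightarrow$(iii). By Lemma~\ref{lem:key}(a), $K=\hull(\fa(v)\cap K)$.

(iii)$\Rightarrow$(i). A decomposition would place $F$ in a d-convex proper subset of $K$.
\end{proof}

The vertex in (ii) is unique, since every other vertex of $K$ is one of its ancestors. We call it the \emph{top} of $K$. By (ii), if $K$ is any d-convex set and $u\in K$, then $H_u\cap K$ is a prime with top $u$.

\subsection{Factorization into Prime Sub-Models}

We first determine all valid product formulas.

\begin{theorem}\label{thm:criterion}
Let $c$ assign an integer to each non-empty subset of $V$. The following are equivalent:
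\begin{itemize}
\item[(i)] $P=\prod_K P_{\G_K}^{\,c(K)}$ for every $P\in\M(\G)$;
\item[(ii)] $\sum_{K\supseteq F}c(K)=1$ for every subfamily $F$;
\item[(iii)] $R_{\G}=\prod_K R_{\G_K}^{\,c(K)}$ for every density $R$.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii). Expand the product using \eqref{eq:proj}. For $J\subseteq\pa(v)$, the total exponent of $R(x_v\mid x_J)$ is
\[
e_v(J)=\sum_{K:\,K\cap\fa(v)=J\cup\{v\}}c(K).
\]
Condition (ii) says that $\sum_{J\subseteq J'\subseteq\pa(v)}e_v(J')=1$ for all $J$. By downward induction on $J$, we get $e_v(\pa(v))=1$ and $e_v(J)=0$ otherwise. So both sides of the identity consist of the same conditional densities with the same multiplicities.

(iii)$\Rightarrow$(i). For $P\in\M(\G)$ we have $P_\G=P$.

(i)$\Rightarrow$(ii). For each $v$ choose a positive density $p_v$ and a function $\xi_v(x_v)\in\{-\frac12,\frac12\}$ with mean zero under $p_v$. For a subfamily $F$ with head $h$, put $p=\prod_vp_v$, $\xi_F=\prod_{v\in F}\xi_v$ and
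\begin{equation}\label{eq:test}
P=p\,(1+\xi_F).
\end{equation}
Then $P_K=p_K(1+\xi_F)$ if $F\subseteq K$, and $P_K=p_K$ otherwise. In both cases $P_K\in\M(\G_K)$. Indeed, in the first case $h$ has conditional density $p_h(1+\xi_F)$ and every other vertex $v$ has conditional density $p_v$. Thus $P\in\M(\G)$ and $P_{\G_K}=P_K$ for all $K$. Apply (i) to $P$ and to $p$, and divide. This gives
\[
1+\xi_F=(1+\xi_F)^{\sum_{K\supseteq F}c(K)}.
\]
Since $1+\xi_F$ is positive and different from $1$, (ii) follows.
\end{proof}

For example, if $(A,B,S)$ is any partition of $V$, then \eqref{eq:hhs} holds throughout the model if and only if no subfamily meets both $A$ and $B$, that is, if and only if $S$ d-separates them. The role of d-convexity is to make the factors equal to the true marginals.

\begin{definition}
A \textbf{d-factorization} is a function $c$ that satisfies the conditions of Theorem~\ref{thm:criterion} and whose \textbf{factors}, the sets $K$ with $c(K)\ne0$, are all d-convex. It is a \textbf{prime factorization} if all its factors are prime.
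\end{definition}

The trivial d-factorization has the single factor $V$, with exponent $1$. Suppose a factor $K$ of $c$ has a decomposition $(A,B,S)$. A \emph{split} adds $c(K)$ to the exponents of $A\cup S$ and $B\cup S$, subtracts it from the exponent of $S$ if $S\neq\emptyset$, and sets the exponent of $K$ to zero. The result is again a d-factorization, because every subfamily $F$ satisfies
\begin{multline*}
\one[F\subseteq K]=\one[F\subseteq A\cup S]\\+\one[F\subseteq B\cup S]-\one[F\subseteq S].
\end{multline*}
Identity \eqref{eq:hhs} is one split of the trivial d-factorization. We allow any factor to be split, including the separators of earlier splits.

\begin{theorem}[Unique prime factorization]\label{thm:main}
Every DAG $\G$ has exactly one prime factorization $\pi$. Thus, for all $P\in\M(\G)$,
\[
P=\prod_{Q\ \mathrm{prime}}P_Q^{\,\pi(Q)},\qquad P_Q\in\M(\G_Q).
\]
It has the following properties.
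\begin{itemize}
\item[(a)] Every factor equals $H_u\cap H_v$ for some $v\in V$ and $u\in H_v$. Hence there are at most $\sum_v|H_v|\le n(n+1)/2$ factors.
\item[(b)] Starting from any d-factorization, every sequence of splits is finite, and every maximal sequence ends in $\pi$.
\item[(c)] Every atom has exponent $1$. If $c$ is any d-factorization, then every factor of $\pi$ lies in a set $K$ with $c(K)>0$. In particular, $\pi$ minimizes the size of the largest factor, and the minimum is
\[
\omega(\G)=\max_{v\in V}|H_v|.
\]
\item[(d)] Markov equivalent DAGs have the same prime factorization.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Existence.} Put $\pi=0$ on sets that are not prime. For a prime $Q$ with top $u$, define
\begin{equation}\label{eq:rec}
\pi(Q)=\one[Q=H_u]-\sum_{\substack{Q'\text{ prime with top}\ne u\\ H_u\cap Q'=Q}}\pi(Q').
\end{equation}
Each $Q'$ in the sum contains $u$, so its top is a proper descendant of $u$. Hence \eqref{eq:rec} defines $\pi$ by recursion on the tops, in reverse topological order. A prime $Q'$ with top $u$ satisfies $H_u\cap Q'=Q'$. So \eqref{eq:rec} can be rewritten as
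\begin{equation}\label{eq:rec2}
\sum_{Q':\,H_u\cap Q'=Q}\pi(Q')=\one[Q=H_u].
\end{equation}
Let $F$ be a subfamily with head $u$. A prime $Q'$ contains $F$ if and only if $H_u\cap Q'$ does, and in that case $H_u\cap Q'$ is a prime with top $u$. Sum \eqref{eq:rec2} over all primes $Q\supseteq F$ with top $u$. One of them is $H_u$, so $\sum_{Q'\supseteq F}\pi(Q')=1$. Thus $\pi$ is a prime factorization. Lemma~\ref{lem:known}(a) gives $P_{\G_Q}=P_Q\in\M(\G_Q)$.

\emph{Uniqueness.} Suppose $\pi'\ne\pi$ is a prime factorization. Choose an inclusion-maximal prime $Q$ with $\pi(Q)\ne\pi'(Q)$, and write $Q=\hull(F)$ for a subfamily $F$. Every d-convex set containing $F$ contains $Q$. Therefore
\[
0=\sum_{K\supseteq F}\bigl(\pi(K)-\pi'(K)\bigr)=\pi(Q)-\pi'(Q),
\]
a contradiction.

(a) We use induction along the recursion. Let $Q$ be a factor with top $u$. If $Q=H_u$, take $v=u$. Otherwise \eqref{eq:rec} gives $Q=H_u\cap Q'$ for a factor $Q'$ treated earlier. By induction, $Q'=H_w\cap H_v$ with $w\in H_v$. Since $u\in H_w\cap H_v$, Lemma~\ref{lem:key}(b) applies to the d-convex set $H_v$ and its vertex $w$. It shows that $H_u\cap H_w$ and $H_u\cap H_v$ are nested. Their intersection is $Q$, so $Q$ equals one of them. Finally, if $v$ is the $i$th vertex in a topological order, then $|H_v|\le i$.

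(b) Let $N_j$ be the number of factors of size $j$. Splitting $K$ lowers $N_{|K|}$ and leaves $N_j$ unchanged for $j>|K|$. So $(N_n,\dots,N_1)$ decreases lexicographically, and the process stops. When no split is possible, all factors are prime, and uniqueness applies.

(c) Let $Q=\hull(F)$ be prime, with $F$ a subfamily. Since $\sum_{K\supseteq F}c(K)=1$, some $K\supseteq F$ has $c(K)>0$. This $K$ is d-convex, so it contains $Q$. If $Q$ is an atom, it is the only prime containing $F$, so $\pi(Q)=1$. The value of the minimum follows from Proposition~\ref{prop:prime}.

(d) Let $\G$ and $\G'$ be Markov equivalent. For every $K$, the graphs $\G_K$ and $\G'_K$ have the same skeleton and v-structures, so $I(\G_K)=I(\G'_K)$. By Lemma~\ref{lem:known}(a), $\G$ and $\G'$ have the same d-convex sets, and these sets have the same decompositions. Now apply (b) to the trivial d-factorization.
\end{proof}

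\begin{example}\label{ex:two}
Take disjoint directed paths $y_1\to\dots\to y_\ell$ and $z_1\to\dots\to z_\ell$ with $\ell\ge3$. For $i,j\in\{1,\ell\}$, add a sink $s_{ij}$ with parents $y_i$ and $z_j$. Split off each sink along $\{y_i,z_j\}$. Then split these four separators, and the union of the two paths, along the empty set. Finally split each path at its internal vertices. The result is
\[
P=\frac{\prod_{i=1}^{\ell-1}P_{y_iy_{i+1}}P_{z_iz_{i+1}}}{\prod_{i=2}^{\ell-1}P_{y_i}P_{z_i}}
\prod_{i,j\in\{1,\ell\}}\frac{P_{y_iz_js_{ij}}}{P_{y_i}P_{z_j}}.
\]
All factors are d-convex subfamilies, so this is the prime factorization. Its factors have at most three variables. We show in Section~\ref{sec:trees} that every d-decomposition tree has a cluster containing one of the two paths.
\end{example}

\begin{example}\label{ex:many}
The bound in Theorem~\ref{thm:main}(a) is tight up to a logarithmic factor. Take $k$ disjoint complete DAGs $Z_1,\dots,Z_k$, each with vertices labelled $0,\dots,r$. For each $J$ with $0\in J\subseteq\{0,\dots,r\}$, let $Z_{i,J}$ be the part of $Z_i$ with labels in $J$, and add a sink $s_J$ with parent set $\bigcup_iZ_{i,J}$. Non-adjacent members of a family lie in different $Z_i$. So all subfamilies are d-convex, and hence prime. Since the $Z_i$ are independent, the prime factorization is
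\[
P=\prod_iP_{Z_i}\prod_J\frac{P_{\fa(s_J)}}{\prod_iP_{Z_{i,J}}}.
\]
After cancellation, at least $k(2^r-1)$ factors remain. For $k=\lceil2^r/r\rceil$ we have $n=\Theta(2^r)$, and this number is $\Omega(n^2/\log n)$.
\end{example}

\subsection{A Polynomial-Time Factorization Algorithm}

A DAG may have exponentially many primes. For instance, every non-empty subset of a complete DAG is prime. Theorem~\ref{thm:main}(a) lets us run the recursion \eqref{eq:rec} on pairs of vertices instead. Algorithm~\ref{alg:prime} does this, and it needs no triangulation.

\begin{algorithm}[t]
\caption{Construction of the Prime Factorization}\label{alg:prime}
\begin{algorithmic}[1]
\Require A DAG $\G=(V,E)$
\Ensure The prime factorization $\pi$
\State Compute $H_v$ for every $v\in V$
\ForAll{$v\in V$ and $u\in H_v$}
\State $Q(u,v)\gets H_u\cap H_v$; \ $a(u,v)\gets\one[u=v]$
\EndFor
\For{$w\in V$ in reverse topological order}
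\ForAll{$v$ with $w\in H_v$, and $u\in Q(w,v)\setminus\{w\}$}
\State Choose $z\in\{w,v\}$ minimizing $|Q(u,z)|$
\State $a(u,z)\gets a(u,z)-a(w,v)$
\EndFor
\EndFor
\State \Return $\pi(Q)=\sum_{(u,v):\,Q(u,v)=Q}a(u,v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:prime} returns the prime factorization. It uses $n$ independent hull computations and $O(n\,\omega(\G)^2)$ further operations on integers of $O(n)$ bits. The total is $O(n^2(n+m))$ operations.
\end{theorem}

\begin{proof}
Each $Q(u,v)$ is a prime with top $u$. The entry $a(w,v)$ changes only while a proper descendant of $w$ is processed, so it is final when $w$ is reached. By Lemma~\ref{lem:key}(b), the chosen $z$ satisfies $Q(u,z)=H_u\cap Q(w,v)$. Summing the updates over all pairs that represent the same set shows that the output satisfies \eqref{eq:rec}.

Write $\omega=\omega(\G)$. There are at most $n\omega$ pairs. With a membership table for the hulls, each pair costs $O(\omega)$ operations. Equal sets are merged by radix sort in $O(n\omega^2)$ time. For each $u$, an entry $a(w,v)$ is subtracted from at most one entry $a(u,\cdot)$. Hence $\sigma_u=\sum_v|a(u,v)|$ never exceeds $1$ plus the sum of $\sigma_w$ over the vertices $w$ processed before $u$. It follows that $\sigma_u\le2^n$. Lemma~\ref{lem:known}(b) gives the total.
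\end{proof}

\section{Parallel Learning and Local Inference Based on Prime Factors}\label{sec:learn}

\subsection{Parallel Learning}

Suppose that the data are complete. In the multinomial case, let $R$ be the empirical distribution, and take $R(x_v\mid x_J)$ to be uniform when $x_J$ is unobserved. In the Gaussian case, let $R$ be the normal density with the empirical mean and covariance, the latter assumed non-singular. In both cases $\widehat P_{\G_K}=R_{\G_K}$ is the usual maximum likelihood estimate for the network $\G_K$. It depends only on the data for $K$. Theorem~\ref{thm:criterion}(iii) therefore gives the following.

\begin{corollary}\label{cor:mle}
For every d-factorization $c$, and in particular for $c=\pi$,
\[
\widehat P_\G=\prod_K\widehat P_{\G_K}^{\,c(K)}.
\]
\end{corollary}

So parallel fitting loses no accuracy. For trees, this accuracy is assessed by simulation in \cite{hhs}. The corollary does not follow by applying \eqref{eq:hhs} to $\widehat P_\G$, because a local estimate need not be a marginal of the global estimate.

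We next show that the atoms are optimal for every reconstruction rule, whether or not it is a product. Call densities $R^K$ on sets $K\in\mathcal K$ \emph{pairwise consistent} if any two have the same marginal on the intersection of their sets. For unrestricted distributions, pairwise consistency guarantees a joint extension only when $\mathcal K$ has the running intersection property \cite{vorobev}. For d-convex sub-models that cover the atoms, this property is not needed.

\begin{theorem}\label{thm:glue}
Let $\mathcal K$ be a collection of d-convex sets. The map $P\mapsto(P_K)_{K\in\mathcal K}$ is injective on $\M(\G)$ if and only if every atom lies in a member of $\mathcal K$. In that case it is a bijection onto the pairwise consistent tuples $(R^K)_{K\in\mathcal K}$ with $R^K\in\M(\G_K)$.
\end{theorem}

\begin{proof}
Suppose some $H_v$ lies in no member of $\mathcal K$. By d-convexity, neither does $F=\fa(v)$. Then the distinct densities $p$ and $P$ of \eqref{eq:test} have the same marginals on $\mathcal K$.

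Now suppose each $H_v$ lies in some $K_v\in\mathcal K$. A member of $\M(\G)$ is determined by its marginals on the families, so the map is injective. By Lemma~\ref{lem:known}(a), its values are tuples of the stated kind. Given any such tuple, define
\[
P=\prod_{v\in V}R^{K_v}(x_v\mid x_{\pa(v)})\in\M(\G).
\]
Let $V_i$ consist of the first $i$ vertices in a topological order. We show by induction on $i$ that $P$ and $R^K$ agree on $K\cap V_i$ for every $K\in\mathcal K$. The case $i=0$ is trivial. Let $v$ be the $i$th vertex. Only the sets $K$ that contain $v$ need attention.

For such $K$, both $P_K$ and $R^K$ belong to $\M(\G_K)$. Under either of them, the conditional distribution of $X_v$ given $X_{K\cap V_{i-1}}$ equals that given $X_{\pa(v)\cap K}$. If $K=K_v$, the two conditional distributions coincide by the definition of $P$. With the induction hypothesis, this shows that $P$ and $R^{K_v}$ agree on $K_v\cap V_i$.

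For any other $K$ containing $v$, the set $\fa(v)\cap K$ lies in $K\cap K_v\cap V_i$. On this set $R^K$ agrees with $R^{K_v}$, and hence with $P$. So the conditional distributions again coincide, and $P$ and $R^K$ agree on $K\cap V_i$. Taking $i=n$ completes the proof.
\end{proof}

\subsection{Local Inference}

The pruning rule of \cite[Prop.~4]{hhs} marginalizes by deleting leaves of a tree. More generally, one can marginalize onto any d-convex set, one factor at a time.

\begin{corollary}\label{cor:local}
Let $c$ be a d-factorization and let $U$ be d-convex. For every $P\in\M(\G)$,
\[
P_U=\prod_KP_{K\cap U}^{\,c(K)}.
\]
\end{corollary}

\begin{proof}
For non-empty $L\subseteq U$, put $c_U(L)=\sum_{K:\,K\cap U=L}c(K)$. Every subfamily $F\subseteq U$ satisfies $\sum_{L\supseteq F}c_U(L)=\sum_{K\supseteq F}c(K)=1$. The sets $K\cap U$ are d-convex, so $c_U$ is a d-factorization of $\G_U$. Apply it to $P_U\in\M(\G_U)$.
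\end{proof}

For a query, take $U$ to be the hull of the query and evidence variables. Factors disjoint from $U$ drop out. In the others, the variables outside $U$ are summed out locally, with no messages between factors.

\section{Comparison with d-Decomposition Trees}\label{sec:trees}

A \emph{d-decomposition tree} is a tree whose nodes carry d-convex sets, called clusters, such that every family lies in a cluster and the nodes containing any given vertex form a subtree. Let $\tau(\G)$ be the least possible size of the largest cluster.

The trees of \cite{hhs} are of this kind. They are junction trees for $\G^m$ with d-convex separators. By Lemma~\ref{lem:basic}(c), the union of the clusters on one side of an edge is d-convex, and each cluster is an intersection of such unions.

Every d-decomposition tree gives a d-factorization, in which each cluster contributes $+1$ and each separator $-1$. Indeed, the nodes containing a subfamily form a non-empty subtree, which has one more node than edges. This recovers \cite[Cor.~1]{hhs} and shows that $\tau(\G)\ge\omega(\G)$.

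We use two standard facts \cite{gavril}. The chordal graphs are the intersection graphs of subtrees of a tree, and a clique tree provides such a representation. Also, pairwise intersecting subtrees of a tree have a common node.

\subsection{A Family of Networks}

Let $\Gamma$ be an undirected graph on $a_1,b_1,\dots,a_k,b_k$, where $k\ge2$ and no $a_ib_i$ is an edge. Call $\Gamma$ \emph{completable} if it has a chordal supergraph on the same vertices in which still no $a_ib_i$ is an edge.

For $\ell\ge3$, construct a DAG $\G(\Gamma,\ell)$ as follows. Take disjoint directed paths $L_1,\dots,L_k$, where $L_i$ runs from $a_i$ to $b_i$ and has $\ell$ vertices. For each edge $e$ of $\Gamma$, add a sink $s_e$ whose parents are the ends of $e$. The DAG has $n=k\ell+|E(\Gamma)|$ vertices, each with at most two parents.

Call a set \emph{thin} if it is contained in a family, or if it contains no $s_e$ and meets each $L_i$ in at most one vertex or in two consecutive vertices. Subsets of thin sets are thin, and a thin set has at most $2k$ vertices.

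\begin{lemma}\label{lem:gadget}
The following hold in $\G=\G(\Gamma,\ell)$.

(a) Thin sets are d-convex. In particular, $\omega(\G)\le3$.

(b) A d-convex set containing $a_i$ and $b_i$ contains $L_i$.

(c) For a d-decomposition tree $T$, let $\Gamma_T$ join two vertices of $\Gamma$ when they share a cluster. Then $\Gamma_T$ is a chordal supergraph of $\Gamma$, and each of its cliques lies in a cluster.

(d) If $\Gamma$ is completable, some d-decomposition tree has only thin clusters, so $\tau(\G)\le2k$. Otherwise $\tau(\G)\ge\ell$.
\end{lemma}

\begin{proof}
(a) Two non-adjacent vertices of a thin set lie on different paths $L_i$ and $L_j$. The moral graph of their ancestral set consists of an initial segment of each path, so it does not connect them.

(b) Otherwise, a maximal run of missing vertices of $L_i$ is the interior of a directed path between two non-adjacent members of the set. This violates Definition~\ref{def:convex}.

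(c) The ends of each edge $e$ lie in $\fa(s_e)$, and hence in a cluster. The rest follows from the two standard facts.

(d) If $\Gamma$ is not completable, every $\Gamma_T$ has an edge $a_ib_i$. Then (b) gives a cluster with at least $\ell$ vertices.

If $\Gamma$ is completable, start from a clique tree of a chordal supergraph with no edge $a_ib_i$. Its clusters are thin. For $i=1,\dots,k$ in turn, insert the path $L_i=(y_1,\dots,y_\ell)$ as follows. The subtrees of nodes containing $a_i=y_1$ and $b_i=y_\ell$ are disjoint. Add $a_i$ to every internal node of the shortest path between these subtrees. Some edge of the tree now has $a_i$ at one end and $b_i$ at the other, and its separator $S$ is disjoint from $L_i$. Subdivide this edge, starting from the end that contains $a_i$, by the clusters
\[
S\cup\{y_1,y_2\},\ S\cup\{y_2,y_3\},\ \dots,\ S\cup\{y_{\ell-1},y_\ell\}.
\]
All clusters remain thin, and the nodes containing any given vertex still form a subtree. After all $k$ paths are inserted, attach each $\fa(s_e)$ as a leaf to a cluster that contains the ends of $e$. By (a), the result is a d-decomposition tree.
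\end{proof}

Example~\ref{ex:two} is the case in which $\Gamma$ is the cycle $a_1a_2b_1b_2$, which is not completable.

\subsection{Size and Complexity of Optimal Trees}

A \emph{quartet} $xy|zw$ consists of two disjoint pairs of labels. A list of quartets is \emph{compatible} if there is a tree with the labels among its leaves in which, for each quartet $xy|zw$, the path from $x$ to $y$ is disjoint from the path from $z$ to $w$. Steel \cite{steel} proved that deciding compatibility is NP-complete.

\begin{theorem}\label{thm:trees}
Both statements hold for DAGs with $\omega(\G)\le3$ and at most two parents per vertex.

(a) For infinitely many $n$ there is such a DAG on $n$ vertices with $\tau(\G)\ge n-3n^{2/3}$.

(b) For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\tau(\G)\le n^{\varepsilon}$ from $\tau(\G)\ge n^{1-\varepsilon}$. Hence, for every $\delta>0$, it is NP-hard to approximate $\tau(\G)$ within a factor $n^{1-\delta}$.
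\end{theorem}

\begin{proof}
(a) Let $\Gamma$ have all edges except the $k$ pairs $a_ib_i$, and let $\ell=k^2$. Then $n=k^3+2k(k-1)$. Let $T$ be a d-decomposition tree. At most one pair $a_ib_i$ is missing from $\Gamma_T$, since two missing pairs would give a chordless cycle $a_ia_jb_ib_j$. So some $k-1$ pairs together form a clique of $\Gamma_T$. By Lemma~\ref{lem:gadget}(b) and (c), one cluster contains $k-1$ of the paths. Its size is at least
\[
(k-1)k^2\ge n-3k^2\ge n-3n^{2/3}.
\]

(b) Take quartets $x_iy_i|z_iw_i$ for $i=1,\dots,k$, with $k\ge2$. Give $a_i$ the labels $x_i,y_i$ and give $b_i$ the labels $z_i,w_i$. Join two vertices in $\Gamma$ when they share a label. The quartets are compatible if and only if $\Gamma$ is completable. This equivalence goes back to Buneman \cite{buneman}, and we recall the argument.

Given a tree that witnesses compatibility, represent each vertex of $\Gamma$ by the path between its two labels. The intersection graph of these paths is a chordal supergraph of $\Gamma$ with no edge $a_ib_i$. Conversely, take a clique tree of such a supergraph. The vertices carrying a label $x$ form a clique, so some node contains them all. Attach a leaf $x$ to that node. The interiors of the two paths of the $i$th quartet lie in the subtrees of $a_i$ and $b_i$, which are disjoint.

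Fix an integer $r\ge1/\varepsilon$ and put $\ell=(2k)^r$. The DAG $\G(\Gamma,\ell)$ can be built in polynomial time. Since $|E(\Gamma)|\le2k^2\le k\ell$, we have $\ell\le n\le2k\ell$. Therefore
\[
2k=\ell^{1/r}\le n^{\varepsilon}\quad\text{and}\quad\ell\ge n/(2k)\ge n^{1-\varepsilon}.
\]
Lemma~\ref{lem:gadget}(d) completes the reduction. The last claim follows by taking $\varepsilon<\delta/2$.
\end{proof}

\begin{remark}
Part (b) remains true if one minimizes only over the possible outputs of \cite[Alg.~2]{hhs}. The lower bound covers all trees, so only the completable case needs checking. The tree of Lemma~\ref{lem:gadget}(d) defines a chordal supergraph of $\G^m$ with thin cliques. This supergraph contains a minimal triangulation of $\G^m$, whose cliques are also thin. A clique tree of a minimal triangulation of $\G^m$ is a minimal d-separation tree in the sense of \cite{liu}, so it is an admissible starting tree for that algorithm. Its separators are thin, so it is returned unchanged. We do not claim that each separator is a minimal d-separator of two single vertices.

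This clique tree has at most $n$ nodes. For binary variables, it is therefore also NP-hard to distinguish an optimal total table size $\sum_C2^{|C|}$ of at most $n2^{n^\varepsilon}$ from one of at least $2^{n^{1-\varepsilon}}$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:end}

Decomposition along d-convex separators has a canonical outcome once the pieces are not required to form a tree. That outcome is the prime factorization. It is the finest factorization into collapsible sub-models, it is computable in polynomial time, and it supports exact parallel estimation. Requiring a tree can increase the largest sub-model from three variables to almost all of them, and it makes the optimization problem inapproximable.

There are two limitations. Our operation count is a factor $n$ above the $O(nm)$ bound stated in \cite{hhs} for building one tree. Also, small prime factors do not make every query cheap. After Corollary~\ref{cor:local} is applied, inference must still be carried out within the hull of the query and evidence variables. It would be useful to know how large the atoms are in benchmark networks, and whether the logarithmic gap between Theorem~\ref{thm:main}(a) and Example~\ref{ex:many} can be closed.

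\end{document}
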